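\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\clip}{\operatorname{cl}}
\newcommand{\tG}{\widetilde{\Gamma}}

\title{Almost Polynomial Complexity of the Deep Galerkin Method for Weak Solutions with Rough Coefficients on the Cube}
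\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the deep Galerkin method for weak solutions (DGMW) of second-order elliptic equations on $(0,1)^d$ with Neumann, Robin or homogeneous Dirichlet conditions. The coefficients are measurable and possibly nonsymmetric, and they are bounded and coercive with constants independent of $d$. We assume no smoothness of the data or of the solution. We assume instead that the data are bounded and well approximated by Boolean circuits of size $K$. This covers deep networks, and it allows jumps and oscillations on exponentially short lengths. For $K\ge d/\epsilon$ we prove that tanh networks of size $K^{\mathcal{O}(\log\log(1/\epsilon))}$, subject to a norm constraint and a slope constraint, and $K^{\mathcal{O}(\log\log(1/\epsilon))}$ samples give an $H^1$ error of $\epsilon$, up to the optimization error. The main step is a recursive Monte Carlo scheme for the gradient of the solution, whose cost is almost polynomial in the dimension and the number of scales together. Among schemes that access the coefficient only through point values, the order $\log\log(1/\epsilon)$ of the exponent is optimal.
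\end{abstract}

\section{Introduction}\label{sec:intro}

Neural networks are used to solve PDEs mainly because they need no mesh, and so may remain practical in high dimension. Residual methods \cite{raissi,sirignano} train a network on the strong form of the equation, and the deep Ritz method \cite{eyu} trains it on an energy. The weak adversarial network of \cite{zang} trains it against a second network, which serves as the test function in the weak formulation. Following \cite{jiao}, we call this scheme DGMW. It needs neither a classical solution nor a symmetric operator. The problems for which it is designed are therefore high-dimensional problems whose solutions are only weak. We ask whether networks and samples of moderate size suffice for such problems.

\subsection{Related works and our contributions}
The convergence analysis of DGMW was begun by Jiao, Lai, Wang, Yang and Yang \cite{jiao}. Their theorem asks for $C(d)\epsilon^{-Cd\log d}$ samples to reach an $H^1$ error $\epsilon$. Its proof uses $H^2$ regularity of the solution, which fails for general continuous coefficients even when $d=1$. Best approximation estimates under a discrete inf-sup condition are given in \cite{bbh}. Rates over Sobolev classes necessarily deteriorate with $d$ \cite{lu}.

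Dimension-robust bounds have been obtained from assumptions on the data in two ways. The first is to emulate a stochastic representation of the solution by a network \cite{jsw,gh,kk}. This gives polynomial size, but it needs a diffusion that can be simulated in polynomially many steps. The second is to emulate an iteration in function space. This gives size $d^{\mathcal{O}(\log(1/\epsilon))}$ for smooth coefficients and low-frequency sources \cite{mlr}. It gives similar bounds, with two-layer networks, for Barron coefficients on $\R^d$ \cite{cll} and on the cube \cite{ch}. Barron regularity of the solution itself is known when the leading coefficient is a small Barron perturbation of a constant \cite{chyz}.

These results all rely on quantitative smoothness of the leading coefficient. A small deep network need not have any. With $N$ weights it can oscillate on each of the lengths $2^{-1},2^{-2},\dots,2^{-N/C}$, and a time step that resolves it is exponentially short. We show that the weak solution is nevertheless close to a network of almost polynomial size. To our knowledge, no bound that avoids exponential dependence on both the dimension and the number of scales was known.

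Our results concern the unit cube. The upper bounds hold under assumptions (A1)--(A3) of Section \ref{sec:dec}: fixed bounds on the coefficients and on their coercivity, normalized bounded sources, and data that are $(\epsilon/d)^{C}$-close in $L^2$ to circuits of size $K\ge d/\epsilon$. Constants in exponents depend only on the fixed bounds.

\begin{itemize}
\item We prove that the weak solution is within $\epsilon$ in $H^1$ of a tanh network of size $K^{\mathcal{O}(\log\log(1/\epsilon))}$ (Theorem \ref{thm:app}).

\item We prove that DGMW, with one norm- and slope-constrained class for both networks, has $H^1$ error $\epsilon$ up to the optimization error, with
\[
\text{depth, width and number of samples}\ \le\ K^{\mathcal{O}(\log\log(1/\epsilon))}
\]
(Theorem \ref{thm:main}). For fixed $\epsilon$ this is polynomial in the dimension and in the size of the data. For $\epsilon=1/\mathrm{poly}(K)$ it is $K^{\mathcal{O}(\log\log K)}$.

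\item The networks come from a Monte Carlo scheme that works for every admissible coefficient of resolution $2^{-K}$ and uses only its point values. We prove that any such scheme needs $K^{\Omega(\log\log(1/\epsilon))}$ values, already for $d=2$ (Theorem \ref{thm:lower}). This is a lower bound for such schemes and not for network size.
\end{itemize}

The proof combines several known ideas. The preconditioned iteration from which we start is used in \cite{cll,ch}. To remove a factor depending on $d$ from each step, we adapt Pisier's bound for the projection onto the first Gaussian chaos \cite[Chapter 2]{pisier}. We group terms by clusters of scales, as in renormalization theory \cite{gn}. We alternate products with recompression, as in \cite{hackbusch,ps}. Turning a Monte Carlo scheme into a network by fixing its random input is the method of \cite{jsw,gh} and, for circuits, of \cite{adleman}. An additional construction is needed here to control the gradient of the network.

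\subsection{Organization}
Section \ref{sec:dec} states the problem and splits the error. Sections \ref{sec:app} and \ref{sec:sta} bound the approximation error and the statistical error, and Section \ref{sec:rate} combines them. Section \ref{sec:lower} contains the lower bound, and Section \ref{sec:conc} lists what remains open.

We write $|\cdot|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\clip_\rho(m)=m/\max\{1,|m|/\rho\}$. We set $\|v\|_{W^{1,\infty}}=\max\{\sup_\Omega|v|,\sup_\Omega|\nabla v|\}$. The class $\cN(\cW)$ consists of the networks $\R^d\to\R$ with $\cW$ hidden layers of $\cW$ tanh neurons, an affine output layer and arbitrary real weights. The logistic activation gives the same class. The letter $C$ denotes constants that depend only on the number $\Lambda$ in (A1). They never depend on $d$.

\section{Error Decomposition}\label{sec:dec}
Let $\Omega=(0,1)^d$, with outer normal $\nu$. We consider
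\begin{equation}\label{eq:pde}
-\nabla\cdot(a\nabla u)+b\cdot\nabla u+cu=f\quad\text{in }\Omega
\end{equation}
with the Dirichlet condition $u=0$ or the Robin condition $a\nabla u\cdot\nu+\gamma u=g$ on $\partial\Omega$. The Neumann condition is the case $\gamma=0$. For $\gamma\ge0$ put
\begin{align*}
\|v\|_\gamma^2&=\|v\|_{H^1(\Omega)}^2+\gamma\|v\|_{L^2(\partial\Omega)}^2,\\
\cA(w,v)&=\int_\Omega\big(a\nabla w\cdot\nabla v+(b\cdot\nabla w)v+cwv\big)+\gamma\int_{\partial\Omega}wv,\\
\cL(w,v)&=\cA(w,v)-\int_\Omega fv-\int_{\partial\Omega}gv .
\end{align*}
The weak solution of the Robin problem is the $u\in H^1(\Omega)$ with $\cL(u,\cdot)=0$ on $H^1(\Omega)$. For the Dirichlet problem we set $g=0$, and $u\in H_0^1(\Omega)$ satisfies $\cL(u,\cdot)=0$ on $H^1_0(\Omega)$. In that case $\gamma$ is a penalty parameter, to be chosen later.

\begin{Definition}
A function on a unit cube has \emph{complexity at most $K$} if it is constant on the dyadic cubes of side $2^{-K}$, and a Boolean circuit with at most $K$ gates computes its value from the first $K$ binary digits of the coordinates. The value is a fixed-point number with at most $K$ digits.
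\end{Definition}

Our assumptions involve a constant $\Lambda\ge1$, an integer $K$ and a tolerance $\delta$.
\begin{enumerate}[({A}1)]
\item The coefficients are measurable, $|a|,|b|,|c|\le\Lambda$, and
\[
a\xi\cdot\xi+z\,b\cdot\xi+cz^2\ge\Lambda^{-1}(|\xi|^2+z^2)\quad\text{in $\Omega$, for all }(z,\xi)\in\R^{1+d}.
\]
In the Robin problem, $0\le\gamma\le\Lambda$.
\item $|f|\le1$, $|g|\le1$ and $\|u\|_\gamma\le1$.
\item Each of $a_{ij},b_i,c,f$, and the restriction of $g$ to each face, is within $\delta$ in $L^2$ of a function of complexity at most $K$.
\end{enumerate}

\begin{Remark}\label{rem:data}
For bounded $f$ and $g$, (A2) is a normalization. A ReLU, logistic or tanh network with at most $N$ layers and $N$ nonzero weights, all bounded by $2^N$, has Lipschitz constant $2^{\mathcal{O}(N^2)}$. It can be evaluated to $p$ digits in time polynomial in $N$ and $p$. Such data satisfy (A3) with $K$ polynomial in $d$, $N$ and $\log(1/\delta)$. So do discontinuous media such as dyadic laminates or checkerboards iterated over $N$ scales.
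\end{Remark}

By (A1), for every $\gamma\ge0$,
\begin{equation}\label{eq:coer}
\cA(v,v)\ge\Lambda^{-1}\|v\|_\gamma^2,\qquad|\cA(w,v)|\le3\Lambda\|w\|_\gamma\|v\|_\gamma .
\end{equation}
Hence $u$ exists and is unique. The next lemma controls the penalty without using a normal derivative of $u$.

\begin{Lemma}\label{lem:pen}
Let (A1)--(A2) hold, let $u$ solve the Dirichlet problem, and let $\gamma\ge2$. Put $\Omega_\gamma=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)<1/\gamma\}$. Then for all $v\in H^1(\Omega)$,
\[
|\cL(u,v)|\le C\big(\|u\|_{H^1(\Omega_\gamma)}+\sqrt{d/\gamma}\big)\|v\|_\gamma .
\]
\end{Lemma}
\begin{proof}
Let $\phi=(1-\gamma\operatorname{dist}(\cdot,\partial\Omega))_+$. Since $(1-\phi)v\in H_0^1(\Omega)$, we have $\cL(u,v)=\cL(u,\phi v)$, which is an integral over $\Omega_\gamma$. Integrating along the normal to each face and summing over the faces gives
\[
\|v\|_{L^2(\Omega_\gamma)}^2\le2\gamma^{-1}\|v\|^2_{L^2(\partial\Omega)}+2\gamma^{-2}\|\nabla v\|^2_{L^2(\Omega)}\le2\gamma^{-2}\|v\|_\gamma^2 .
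\]
As $|\nabla\phi|\le\gamma$, it follows that $\|\phi v\|_{H^1(\Omega)}\le3\|v\|_\gamma$. Finally $\|f\|^2_{L^2(\Omega_\gamma)}\le|\Omega_\gamma|\le2d/\gamma$.
\end{proof}

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ be independent and uniform on $\Omega$ and on $\partial\Omega$. The empirical loss is
\[
\widehat\cL(w,v)=\frac1n\sum_{i=1}^n\big(a\nabla w\cdot\nabla v+(b\cdot\nabla w+cw-f)v\big)(X_i)+\frac{2d}{n}\sum_{i=1}^n\big((\gamma w-g)v\big)(Y_i).
\]
As in \cite{jiao}, DGMW is the problem $\inf_{w\in\cP}\sup_{v\in\cP}\widehat\cL(w,v)$, with the same class for both players. We take
\begin{equation}\label{eq:class}
\cP=\{v\in\cN(\cW):\ \|v\|_\gamma\le2,\ \|v\|_{W^{1,\infty}}\le\cW\}.
\end{equation}
The bound on the slope takes the place of the bound on the weights in \cite{jiao}. Let $\widehat u\in\cP$ be the measurable output of a solver, and define
\begin{align*}
\cE_{app}&=\inf_{w\in\cP}\|w-u\|_\gamma,&
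\cE_{sta}&=\sup_{w,v\in\cP}|\cL(w,v)-\widehat\cL(w,v)|,\\
\cE_{pen}&=\sup_{v\in\cP}|\cL(u,v)|,&
\cE_{opt}&=\sup_{v\in\cP}\widehat\cL(\widehat u,v)-\inf_{w\in\cP}\sup_{v\in\cP}\widehat\cL(w,v).
\end{align*}
For the Robin problem $\cE_{pen}=0$.

\begin{Proposition}\label{prop:dec}
Under (A1)--(A2), $\|\widehat u-u\|_{H^1(\Omega)}^2\le C(\cE_{app}+\cE_{pen}+\cE_{sta}+\cE_{opt})$.
\end{Proposition}
\begin{proof}
Write $\cL_1(w)=\sup_{v\in\cP}\cL(w,v)$ and fix $w\in\cP$. By \eqref{eq:coer} and the definitions,
\[
\cL_1(w)\le6\Lambda\|w-u\|_\gamma+\cE_{pen},\qquad\cL_1(\widehat u)\le\cL_1(w)+2\cE_{sta}+\cE_{opt}.
\]
The difference $\widehat u-w$ need not lie in $\cP$. However, $\cL$ is linear in the test function and $\cP=-\cP$, so
\[
\Lambda^{-1}\|\widehat u-w\|_\gamma^2\le\cL(\widehat u,\widehat u)+\cL(\widehat u,-w)+\cL(w,-\widehat u)+\cL(w,w)\le2\cL_1(\widehat u)+2\cL_1(w).
\]
Use the triangle inequality and $\|w-u\|_\gamma^2\le3\|w-u\|_\gamma$, and minimize over $w$.
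\end{proof}

\section{Approximation Error}\label{sec:app}
Throughout this section (A1)--(A3) hold and
\begin{equation}\label{eq:standing}
0<\epsilon\le1/16,\qquad K\ge d/\epsilon,\qquad\delta\le(\epsilon/d)^{C_0},\qquad\fm:=K^{\log\log(1/\epsilon)}\ge K,
\end{equation}
where $C_0=C_0(\Lambda)$ is large. In the Dirichlet case we put $\gamma=0$ in this section. Replacing $K$ by a fixed power, we may assume that $K$ exceeds any given constant. We set
\[
q=\lceil\log^4K\rceil,
\]
and write $\sM$ for any quantity bounded by $\exp(C\log^2K)$. Errors of size $\sM e^{-q/4}$ will be negligible.

We first express $\nabla u$ through products of $k=\mathcal{O}(\log(1/\epsilon))$ singular integrals. Direct sampling of such a product loses a power of $d$ and a power of the number of scales at each factor, for a total of $K^{\mathcal{O}(k)}$. Lemma \ref{lem:pisier} reduces the first loss to $\mathcal{O}(q)$ per factor. Proposition \ref{prop:rec} arranges that powers of $K$ are lost only $\mathcal{O}(\log k)$ times.

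\subsection{Reduction to products of operators}
Let $\mu=1+\gamma d$ and $Dv=(\sqrt\mu\,v,\nabla v)\in\R^{1+d}$. The field $\zeta(x)=(2x_i-1)_{i\le d}$ satisfies $\zeta\cdot\nu=1$ and $|\zeta|\le\sqrt d$, so
\[
\int_{\partial\Omega}wv=\int_\Omega\big(2d\,wv+\zeta\cdot\nabla(wv)\big).
\]
In particular $\|v\|^2_{L^2(\partial\Omega)}$ differs from $2d\|v\|^2_{L^2(\Omega)}$ by at most $d\|v\|_{L^2(\Omega)}^2+\|\nabla v\|_{L^2(\Omega)}^2$. Hence
\begin{equation}\label{eq:equiv}
C^{-1}\|v\|_\gamma\le\|Dv\|_{L^2(\Omega)}\le C\|v\|_\gamma .
\end{equation}
With $g_i(x)=x_i\,g(x|_{x_i=1})-(1-x_i)\,g(x|_{x_i=0})$ we also have $\int_{\partial\Omega}gv=\sum_i\int_\Omega\partial_i(g_iv)$. Therefore $\cL(w,v)=\int_\Omega(ADw-G)\cdot Dv$, where
\[
A=\begin{pmatrix}(c+2\gamma d)/\mu&(b+\gamma\zeta)^T/\sqrt\mu\\ \gamma\zeta/\sqrt\mu&a\end{pmatrix},\qquad
G=\Big(\frac{f+\sum_i\partial_ig_i}{\sqrt\mu},g_1,\dots,g_d\Big).
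\]
These fields satisfy $|A|\le C$ and $|G|\le4d$.

We pass to the torus $\T=(\R/2\Z)^d$ with its uniform probability measure and norms $\|\cdot\|_p$. For a diagonal matrix $\varsigma$ of $d$ signs let $\Sigma=\operatorname{diag}(1,\varsigma)$. Let $\iota=1$ in the Robin case and $\iota=\det\varsigma$ in the Dirichlet case. Functions, vector fields and matrix fields on $\Omega$ are extended by
\[
v(\varsigma x)=\iota\,v(x),\qquad H(\varsigma x)=\iota\,\Sigma H(x),\qquad A(\varsigma x)=\Sigma A(x)\Sigma .
\]
We call such extensions \emph{symmetric}. They preserve $L^p$ norms. The symmetric elements of $H^1(\T)$ correspond to $H^1(\Omega)$ in the Robin case and to $H^1_0(\Omega)$ in the Dirichlet case.

The operator $\Gamma=D(\mu-\Delta)^{-1}D^*$ is the orthogonal projection onto the range of $D$, and it preserves symmetry. By \cite[Corollary 4]{cd}, on a complete manifold of nonnegative Ricci curvature, $\nabla(\mu-\Delta)^{-1/2}$ has norm at most $12(\max\{p,p'\}-1)$ on $L^p$, $1<p<\infty$. Since $\sqrt\mu(\mu-\Delta)^{-1/2}$ is a contraction on $L^p$, we obtain the dimension-free bound
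\begin{equation}\label{eq:Lp}
\|\Gamma\|_{p\to p}\le169p^2\qquad(2\le p<\infty).
\end{equation}
Put $P_t=e^{-t(\mu-\Delta)/2}$, $R_t=\sqrt t\,DP_t$ and $t_j=Ke^{q(j-K)}$ for $j\in\Z$. For $1\le j,J\le K$ let
\begin{equation}\label{eq:blocks}
\Gamma_j=\int_{t_{j-1}}^{t_j}R_tR_t^*\,\frac{dt}t,\qquad\Gamma_{\le J}=\sum_{j=1}^J\Gamma_j=\Gamma(P_{2t_0}-P_{2t_J}),\qquad\tG=\Gamma_{\le K},
\end{equation}
and let $\Gamma_{\le J}=0$ for $J\le0$. These are self-adjoint contractions on $L^2$. Small indices correspond to fine scales.

\begin{Lemma}\label{lem:red}
There are $k\le C\log(1/\epsilon)$, a matrix field $B$ and a vector field $F$ on $\T$, with $|B|\le1$ and $|F|\le4d$, such that
\[
\Big\|Du-\sum_{i=0}^{k-1}2^i(\tG B)^i\tG F\Big\|_2\le\epsilon,\qquad\|\tG Du-Du\|_2\le\epsilon .
\]
Both fields are $e^{CK}$-Lipschitz. Their values at a point are determined by $\mathcal{O}(d^2)$ values of the step functions in (A3), and can be computed to $p$ digits by a Boolean circuit of size $(Kp)^C$.
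\end{Lemma}
\begin{proof}
The weak formulation says that $\Gamma(ADu-G)=0$. By \eqref{eq:coer} and \eqref{eq:equiv}, $\langle ADv,Dv\rangle\ge C^{-1}\|Dv\|_2^2$ for symmetric $v$. Hence, for a small $\theta=\theta(\Lambda)>0$, the map $H\mapsto\Gamma((I-\theta A)H+\theta G)$ contracts the space of these fields $Dv$ by a factor $1-1/C$. Its fixed point is $Du$. Put $B_0=(I-\theta A)/2$ and $F_0=\theta G$, so that $|B_0|\le1$ and $|F_0|\le4d$. Iterating from zero, we find $k\le C\log(1/\epsilon)$ with
\[
\Big\|Du-\Gamma\sum_{i<k}2^i(B_0\Gamma)^iF_0\Big\|_2\le\epsilon/4 .
\]

In the formulas for $B_0$ and $F_0$, replace the data by the step functions of (A3), and replace $x$ by the center of its dyadic cube. Apply $\clip_1$ and $\clip_{4d}$ respectively. Multiply by $\min\{1,4^K\varrho(x)\}$, where $\varrho(x)$ is the distance to the boundary of that cube. The symmetric extensions are $B$ and $F$. The last two assertions of the lemma hold for them, since the spectral norm can be computed in polynomial time by bisection. Moreover
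\[
\|B-B_0\|_2+\|F-F_0\|_2\le Cd^2(\delta+2^{-K/2}).
\]
If $|B'|\le1$ and $|F'|\le4d$, then telescoping, H\"older's inequality and \eqref{eq:Lp} with $p=4$ give
\begin{equation}\label{eq:stab}
\|(B\Gamma)^iF-(B'\Gamma)^iF'\|_2\le\|F-F'\|_2+C^id\,\|B-B'\|_2^{1/2}.
\end{equation}
Let $H=\sum_{i<k}2^i(B\Gamma)^iF$. Since $C^k\le\epsilon^{-C}$, and $C_0$ and $K$ are large, \eqref{eq:stab} yields $\|Du-\Gamma H\|_2\le\epsilon/2$.

Next apply \eqref{eq:stab} to translates of $B$ and $F$. This gives $\|H(\cdot+h)-H\|_2\le e^{CK}|h|^{1/2}$. Also $\|H\|_2\le K^C$. As $t_0=Ke^{-qK}$ and $t_K=K$,
\[
\|(\Gamma-\tG)H\|_2\le\|H-P_{2t_0}H\|_2+\|P_{2t_K}H\|_2\le e^{CK}t_0^{1/4}+K^Ce^{-K}\le\epsilon/4 .
\]
This proves the first estimate. The second follows from $Du-\tG Du=(\Gamma-\tG)(Du-\Gamma H)+(\Gamma-\tG)H$ and $\|\Gamma-\tG\|_{2\to2}\le1$.
\end{proof}

\subsection{Samplers}
An \emph{elementary operation} is one of the following:
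\begin{itemize}
\item a random draw from a fixed distribution, or an evaluation of $B$ or $F$;
\item a sum, product or transpose of matrices with at most $d+1$ rows and columns;
\item an evaluation of $\sin$, $\cos$, $\clip_\rho$, or of $m\mapsto(I-m^Tm)^{1/2}$ at a matrix with $|m|\le1/2$.
\end{itemize}
In all procedures below, the random draws do not depend on the input $x$, and they alone determine which operations are performed. We call them the \emph{seed}.

\begin{Definition}
A \emph{sampler} is such a procedure that maps $x\in\T$ to a matrix $W$ and a point $x'\in\T$. Its \emph{mean} is the operator $TH(x)=\E[WH(x')]$. It has \emph{bound} $\rho\ge1$ if always $|W|\le\rho$, and \emph{cost} $Q$ if it always uses at most $Q$ elementary operations. It samples an operator $X$ with \emph{error} $\beta$ if $\|T-X\|_{\infty\to2}\le\beta$. A \emph{pointwise sampler} for a matrix field $m$ has $x'=x$, and its error is $\|\E W-m\|_2$.
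\end{Definition}

To sample a product, we run independent samplers for the factors from left to right, each starting at the point returned by the previous one, and multiply the weights. Bounds multiply and costs add. The error is controlled by
\begin{equation}\label{eq:tele}
\|T_1\cdots T_r-X_1\cdots X_r\|_{\infty\to2}\le\sum_{i}\Big(\prod_{j<i}\|X_j\|_{2\to2}\Big)\beta_i\prod_{j>i}\rho_j .
\end{equation}
To sample an integral of operators against a finite signed measure, we first draw one of them. This multiplies the bound and the error by the total variation of the measure.

Let $V=(V_0,\bar V)$ be a standard Gaussian vector in $\R^{1+d}$, and let $\omega_t(z)=\cos(\sqrt{\mu t}\,z)+\sin(\sqrt{\mu t}\,z)$. Gaussian integration by parts gives
\begin{equation}\label{eq:gauss}
R_t\phi(x)=\E\big[V\omega_t(V_0)\phi(x+\sqrt t\,\bar V)\big],\qquad R_t^*H(x)=\E\big[\omega_t(V_0)\,V\cdot H(x-\sqrt t\,\bar V)\big].
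\end{equation}
Since $d+1\le K$, discarding the event $|V|>K$ yields samplers for $R_t$ and $R_t^*$ with bound $2K$, cost $C$ and error $e^{-q}$. We also have $\|R_t\|_{2\to2}\le1$ and $\|R_t\|_{\infty\to\infty}\le K$. For the combination $R_s^*mR_t$ there is a much smaller bound. The idea is to encode $m$ in the correlation of two successive Gaussian steps.

\begin{Lemma}\label{lem:pisier}
Suppose that $m$ has a pointwise sampler with bound $4$, cost $Q$ and error $\beta$. Then for all $s,t>0$ the operator $R_s^*mR_t$ has a sampler with bound $16q$, cost $Q+C$ and error $K\beta+e^{-q/2}$.
\end{Lemma}
\begin{proof}
First let $m$ be a field that we can evaluate exactly, with $|m|\le1$. For $|\tau|\le1/2$, draw independent standard Gaussian vectors $V,Z$ and set
\begin{gather*}
y=x-\sqrt s\,\bar V,\qquad V'=\tau m(y)^TV+\big(I-\tau^2m(y)^Tm(y)\big)^{1/2}Z,\\
x'=y+\sqrt t\,\bar V',\qquad W=\omega_s(V_0)\omega_t(V'_0).
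\end{gather*}
This sampler has bound $2$. Let $T_\tau$ be its mean. If $x$ is uniform, then $y$ is uniform and independent of $(V,Z)$. Given $y$, the vectors $V,V'$ are jointly Gaussian and standard, with $\E[VV'^T]=\tau m(y)$.

For bounded $\phi,\psi$ put $\Phi_y(v)=\omega_s(v_0)\phi(y+\sqrt s\,\bar v)$ and $\Psi_y(v)=\omega_t(v_0)\psi(y+\sqrt t\,\bar v)$. Let $\Phi_{y,p}$ and $\Psi_{y,p}$ be the symmetric tensors of their Hermite coefficients of degree $p$, normalized so that Parseval's identity holds. Mehler's formula gives
\[
\langle\phi,T_\tau\psi\rangle=\int_\T\E[\Phi_y(V)\Psi_y(V')\mid y]\,dy=\sum_{p\ge0}\tau^pc_p,\qquad c_p=\int_\T\big\langle\Phi_{y,p},m(y)^{\otimes p}\Psi_{y,p}\big\rangle\,dy .
\]
(It suffices to check that formula on the functions $e^{\xi\cdot v-|\xi|^2/2}$, whose coefficients are $\xi^{\otimes p}/\sqrt{p!}$.) Since $|m^{\otimes p}|\le1$, Parseval's identity gives $\sum_p|c_p|\le2\|\phi\|_2\|\psi\|_2$. By \eqref{eq:gauss}, $\Phi_{y,1}=R_s\phi(y)$ and $\Psi_{y,1}=R_t\psi(y)$. Thus $c_1=\langle\phi,R_s^*mR_t\psi\rangle$.

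Bernstein's inequality says that $|P'(0)|\le2q\max_{[-1/2,1/2]}|P|$ for polynomials of degree at most $q$. By the Hahn--Banach theorem, there is a signed measure $\lambda$ on $[-1/2,1/2]$ of total variation at most $2q$ with $\int P\,d\lambda=P'(0)$ for these polynomials. For $p>q$ we have $|\int\tau^pd\lambda|\le q2^{-q}$. Hence $\int T_\tau\,d\lambda(\tau)$ is the mean of a sampler with bound $4q$, and
\[
\Big\|\int T_\tau\,d\lambda(\tau)-R_s^*mR_t\Big\|_{2\to2}\le2q2^{-q}.
\]

In general, once its seed is fixed, the given pointwise sampler is a field $\widehat m$ with $|\widehat m|\le4$. Apply the construction to $\widehat m/4$, which is evaluated only at $y$, and multiply the weight by $4$. After averaging over the seed, the mean is within $8q2^{-q}\le e^{-q/2}$ of $R_s^*(\E\widehat m)R_t$. Finally $\|R_s^*(\E\widehat m-m)R_t\|_{\infty\to2}\le K\beta$.
\end{proof}

The bound of a pointwise sampler can be reduced to the typical size of its target.

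\begin{Lemma}\label{lem:clip}
Suppose that $|m|\le\rho_0$ outside a set of measure $e^{-q}$, and that $m$ has a pointwise sampler with bound $\rho$, cost $Q$ and error $\beta$. Then it has one with bound $\rho_0+2$, cost $CK^4\rho^2Q$ and error $2\rho(\beta+e^{-q/2})$.
\end{Lemma}
\begin{proof}
Average $\lceil K^4\rho^2\rceil$ independent copies and apply $\clip_{\rho_0+2}$. By Hoeffding's inequality for each entry, the average is within $1$ of its mean $\widetilde m(x)$ with probability at least $1-e^{-q}$. At points where $|m|\le\rho_0$ and $|\widetilde m-m|\le1$, clipping therefore changes the mean by at most $\rho e^{-q}$. The other points have measure at most $e^{-q}+\beta^2$, and there it changes the mean by at most $\rho$.
\end{proof}

\subsection{Recursion over scales}
A \emph{word} of level $J\le K$ and length $\ell$ is a product of $\ell$ factors from $\{B,B^T,\Gamma_{\le J}\}$. The empty word is the identity. Words are contractions on $L^2$, and their adjoints are words. We only use lengths $\ell\le4k\le C\log K$. For a word $S$, let $S\one$ be the matrix field whose columns are the images under $S$ of the constant coordinate vectors. Next to an operator of much coarser scale, a word acts as multiplication by this matrix.

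\begin{Lemma}\label{lem:local}
Let $0\le J<K$, and let $S$ be a word of level $J-1$ and length at most $\ell\le4k$. Put
\[
m=S\one,\qquad\bar t=e^{q/2}t_{J-1},\qquad\overline m(x)=\E\,m(x+\sqrt{\bar t}\,\bar V).
\]
\begin{enumerate}[(1)]
\item For $j,j'>J$, both $\|(S-m)\Gamma_j\|_{2\to2}$ and $\|\Gamma_{j'}(S-\overline m)\Gamma_j\|_{2\to2}$ are at most $\sM e^{-q/4}$.
\item $|\overline m|\le2$ everywhere.
\item $|m|\le\sM$ everywhere, and $|m|\le eKq^{3\ell}$ outside a set of measure $e^{-q}$.
\end{enumerate}
\end{Lemma}
\begin{proof}
By \eqref{eq:blocks} and \eqref{eq:gauss}, $\Gamma_{\le J-1}$ is an average of translations by $\sqrt t(\bar V-\bar V')$, with $t\le t_{J-1}$ and $V,V'$ independent. The weights are bounded by $2qK|V||V'|$. Composing at most $\ell$ such formulas, we get
\[
SH(x)=\E[W(x)H(x+Y)],\qquad m(x)=\E W(x).
\]
Here $Y$ does not depend on $x$, and $w=\sup_x|W(x)|$ satisfies $\E w\le\sM$ and $\E[w|Y|]\le\sM\sqrt{t_{J-1}}$. Hence $|m|\le\sM$. With $\|\nabla H\|_2^2=\sum_i\|\partial_iH\|_2^2$, we also obtain
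\begin{equation}\label{eq:comm}
\|(S-m)H\|_2\le\E\big[w\,\|H(\cdot+Y)-H\|_2\big]\le\sM\sqrt{t_{J-1}}\,\|\nabla H\|_2 .
\end{equation}

(1) For $j>J$, Plancherel's theorem gives $\|\nabla\Gamma_jH\|_2\le t_J^{-1/2}\|H\|_2$. Since $t_J=e^qt_{J-1}$, the first bound follows from \eqref{eq:comm}. Let $\mathsf T_hH=H(\cdot+h)$. Then $\Gamma_{j'}m(\cdot+h)\Gamma_j=\mathsf T_h\Gamma_{j'}m\Gamma_j\mathsf T_{-h}$, and this differs from $\Gamma_{j'}m\Gamma_j$ by at most $\sM|h|t_J^{-1/2}$ in norm. Average over $h=\sqrt{\bar t}\,\bar V$ and use $\bar t=e^{-q/2}t_J$ to get the second bound.

(2) Let $\chi^2$ be the density of $x+\sqrt{\bar t}\,\bar V$ on $\T$. Then $\|\chi\|_2=1$. By the Cauchy--Schwarz inequality, periodization does not increase Fisher information, so $\|\nabla\chi\|_2^2\le d/(4\bar t)$. For unit vectors $\xi,\xi'$, \eqref{eq:comm} gives
\[
\xi'\cdot\overline m(x)\xi=\langle\chi\xi',m\chi\xi\rangle\le\langle\chi\xi',S(\chi\xi)\rangle+\sM e^{-q/4}\le2 .
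\]

(3) Apply \eqref{eq:Lp} with $p=q$ to each column. By \eqref{eq:blocks}, $\|m\|_q\le(d+1)(338q^2)^\ell\le Kq^{3\ell}$. Chebyshev's inequality finishes the proof.
\end{proof}

\begin{Proposition}\label{prop:rec}
Let $\ell=2^i\le4k$. Every word of length at most $\ell$ has a sampler with bound $\rho_\ell=K^6q^{10\ell}$, cost at most $K^{29(i+1)}q^{40\ell}$ and error at most $e^{-q/5}$.
\end{Proposition}
\begin{proof}
We construct samplers with bound $\rho_\ell$ by induction, for all levels at once. Let $Q_\ell$ and $\beta_\ell$ be their largest cost and error. For $\ell=1$, \eqref{eq:blocks} and \eqref{eq:gauss} give bound $4qK^3\le\rho_1$, cost $Q_1\le K$ and error $\beta_1\le e^{-q/4}$. We now pass from $\ell$ to $2\ell\le4k$.

\emph{Step 1: effective matrices.} A word $S$ of length at most $2\ell$ is a product of two words of length at most $\ell$. It therefore has a sampler with bound $\rho_\ell^2$, cost $CQ_\ell$ and error $\sM\beta_\ell$. This bound is too large to continue the induction, so we use the sampler only for its weight.

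Let $S$ be as in Lemma \ref{lem:local}. The weight is a pointwise sampler for $m=S\one$. If we start at $x+\sqrt{\bar t}\,\bar V$ instead of $x$, it is a pointwise sampler for $\overline m$. Both have error $\sM\beta_\ell$. By Lemma \ref{lem:clip} and Lemma \ref{lem:local}(2)--(3), $m$ and $\overline m$ then have pointwise samplers with
\begin{equation}\label{eq:fields}
\text{bounds }3Kq^{6\ell}\text{ and }4,\qquad\text{cost }CK^4\rho_\ell^4Q_\ell,\qquad\text{error }\sM(\beta_\ell+e^{-q/2}).
\end{equation}

\emph{Step 2: the coarsest cluster.} Let $S$ be any word of length at most $2\ell$. If it is zero, or contains only $B$ and $B^T$, we evaluate it exactly. Otherwise expand each of the other factors into blocks $\Gamma_j$. For a given sequence of block indices, let $J\ge0$ be the largest integer that is smaller than the largest index and does not occur in the sequence. The indices above $J$ fill an interval starting at $J+1$, so they lie in $\{J+1,\dots,J+2\ell\}$.

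Group the sequences according to $J$ and to the positions and values of the indices above $J$. Within a group, the remaining indices range independently over $\{1,\dots,J-1\}$. Thus $S$ is exactly a sum of at most $K(2\ell+1)^{2\ell}\le Kq^{2\ell}$ terms
\begin{equation}\label{eq:term}
S_0\Gamma_{j_1}S_1\Gamma_{j_2}\cdots S_{r-1}\Gamma_{j_r}S_r,\qquad1\le r\le2\ell,\quad j_1,\dots,j_r>J,
\end{equation}
where $S_0,\dots,S_r$ are words of level $J-1$ and length at most $2\ell$.

\emph{Step 3: sampling one term.} In \eqref{eq:term}, replace $S_0$ by $m_0=S_0\one$, each interior $S_h$ by $\overline m_h=\overline{S_h\one}$, and $S_r$ by $m_r=(S_r^*\one)^T$. By Lemma \ref{lem:local} and its adjoint, these replacements change the term by at most $\sM e^{-q/4}$ in the $L^2$ operator norm. By \eqref{eq:blocks}, the new term is the integral of
\[
m_0\,R_{s_1}\,\big(R_{s_1}^*\overline m_1R_{s_2}\big)\cdots\big(R_{s_{r-1}}^*\overline m_{r-1}R_{s_r}\big)\,R_{s_r}^*\,m_r
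\]
over $s_h\in[t_{j_h-1},t_{j_h}]$, against the measure $\prod_hds_h/s_h$ of mass $q^r$. Sample $m_0$ and $m_r$ by \eqref{eq:fields}, and the two outer factors $R_{s_1}$ and $R_{s_r}^*$ by \eqref{eq:gauss}. Sample each bracket by Lemma \ref{lem:pisier} and \eqref{eq:fields}. After summing over the terms, we have a sampler for $S$ with bound
\[
Kq^{2\ell}\cdot q^{2\ell}\cdot(3Kq^{6\ell})^2\cdot(2K)^2\cdot(16q)^{2\ell}\le K^6q^{20\ell}=\rho_{2\ell}.
\]
The previous bound $\rho_\ell$ does not enter this estimate. It enters the cost and the error. Each run uses at most $2\ell+1$ of the samplers \eqref{eq:fields}, so by \eqref{eq:tele},
\[
Q_{2\ell}\le C\ell K^4\rho_\ell^4Q_\ell\le K^{29}q^{40\ell}Q_\ell,\qquad\beta_{2\ell}\le\sM(\beta_\ell+e^{-q/4}).
\]
The constant in $\sM$ does not depend on $\ell$. The first recursion gives the stated cost. There are at most $C\log\log K$ steps, so the second gives $\beta_\ell\le\exp(C\log^2K\log\log K)e^{-q/4}\le e^{-q/5}$.
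\end{proof}

\begin{Theorem}\label{thm:mc}
Under (A1)--(A3) and \eqref{eq:standing}, there is a randomized procedure of cost $\fm^C$ that maps $x\in\Omega$ to a vector $\widehat H(x)$ with
\[
|\widehat H|\le\fm^C,\qquad\E\|\widehat H-Du\|_{L^2(\Omega)}^2\le5\epsilon^2 .
\]
It uses the step functions of (A3) only through their point values. The conclusion therefore holds for arbitrary step functions on the dyadic cubes of side $2^{-K}$, whether or not they have small circuits.
\end{Theorem}
\begin{proof}
Let $\ell\in[2k,4k)$ be a power of two. By Proposition \ref{prop:rec}, $\sum_{i<k}2^i(\tG B)^i\tG$ has a sampler $(W,x')$ with bound $\rho=2^k\rho_\ell$ and error $2^ke^{-q/5}$. By Lemma \ref{lem:red}, the mean of $WF(x')$ is within $2\epsilon$ of $Du$ in $L^2(\T)$. The average $H'$ of $\lceil(4d\rho/\epsilon)^2\rceil$ independent copies satisfies $\E\|H'-Du\|_2^2\le5\epsilon^2$.

For $x\in\Omega$, draw $\varsigma$ uniformly and return $\widehat H(x)=\iota\Sigma H'(\varsigma x)$. Since $Du$ is symmetric, the expected squared error of $\widehat H$ on $\Omega$ equals that of $H'$ on $\T$.

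The cost and $|\widehat H|$ are at most $K^{C\log(4k)}q^{Ck}$. The first factor is at most $\fm^C$. The function $(\log z)/z$ decreases for $z\ge e$, and $e\le\log(1/\epsilon)\le\log K$. Hence
\[
q^{k}\le\exp\big(C\log(1/\epsilon)\log\log K\big)\le\exp\big(C\log K\log\log(1/\epsilon)\big)=\fm^C.\qedhere
\]
\end{proof}

\subsection{From samplers to networks}
A network that imitates a Monte Carlo formula for $u$ would inherit the oscillations of the coefficients, and its gradient could be exponentially large. We avoid this by interpolating each scale of the solution on its own grid.

A \emph{smooth circuit} is a circuit with real inputs, real constants and the gates $x+y$, $xy$ and $x_+^2$. It computes a $C^1$ function.

\begin{Lemma}\label{lem:tanh}
A function computed by a smooth circuit with $Q$ gates belongs to the $C^1(\overline\Omega)$ closure of $\cN(\cW)$ for every $\cW\ge C(Q+d)$.
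\end{Lemma}
\begin{proof}
As $h\to0^+$, the following limits hold in $C^1$ on compact sets:
\begin{gather*}
\frac{\tanh(hx)}h\to x,\qquad\frac{\tanh(1+hx)-2\tanh1+\tanh(1-hx)}{h^2\tanh''(1)}\to x^2,\\
\tfrac12x^2\big(1+\tanh(x/h)\big)\to x_+^2 .
\end{gather*}
Together with $4xy=(x+y)^2-(x-y)^2$, they express each gate as a limit of tanh networks of bounded size. Evaluate one gate at a time and carry the earlier values forward by approximate identities. Convergence in $C^1$ on compact sets is preserved by composition.
\end{proof}

The next construction uses digit extraction and shifted grids, as in \cite{yarotsky}.

\begin{Lemma}\label{lem:interp}
Let $h=2^{-p}\le1$, and let $v\in C^2(\R^d)$ satisfy $|\nabla^2v|\le L$. Suppose that a Boolean circuit of size $Q$ computes $v(z)$ within $Lh^2$ and $\nabla v(z)$ within $Lh$ at every $z\in\frac h{d+1}\Z^d\cap[-1,1]^d$. Then a smooth circuit of size $(Q+d+p)^C$ computes a function $w$ with $\|w-v\|_{W^{1,\infty}}\le Cd^5Lh$.
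\end{Lemma}
\begin{proof}
The function $\kappa(y)=2y_+^2-4(y-\frac12)_+^2+2(y-1)_+^2$ increases from $0$ on $(-\infty,0]$ to $1$ on $[1,\infty)$. Let $\theta=1/(4d+4)$, and call $y$ regular if it lies in no interval $(j-\theta,j)$, $j\in\Z$. The leading binary digit of a regular $y\in[0,2^i)$ is $\kappa(1+(y-2^{i-1})/\theta)$. Subtracting and repeating, we obtain a smooth circuit of size $\mathcal{O}(p+1)$ whose output $\mathrm{fl}(y)$ equals $\lfloor y\rfloor$ at all regular $y\in[-1,2^p+1]$. It also gives the digits of $\lfloor y\rfloor+1$.

Let $\psi_0(y)=\kappa(y/\theta-1)\kappa((1-y)/\theta-1)$. On $[0,2^p+1]$ we have
\[
\psi(y):=\psi_0\big(y-\mathrm{fl}(y)\big)\,\psi_0\big(y-\mathrm{fl}(y-\theta)\big)=\psi_0(y-\lfloor y\rfloor)^2,
\]
because wherever one value of $\mathrm{fl}$ is inexact, the other factor vanishes. Thus $\psi=0$ within distance $\theta$ of $\Z$, and $\psi=1$ at distance at least $2\theta$ from $\Z$. For $s=0,\dots,d$ put
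\[
\Psi_s(x)=\prod_{i=1}^d\psi\Big(\frac{x_i}h+\frac s{d+1}\Big),\qquad\chi_s=\Psi_s\prod_{s'<s}(1-\Psi_{s'}).
\]
For each $i$, the $i$th factor differs from $1$ for at most one $s$. Hence at every $x\in\overline\Omega$ some $\Psi_s$ equals $1$, and $\sum_s\chi_s=1$. Also $\chi_s\ge0$ and $\sum_s|\nabla\chi_s|\le Cd^4/h$.

Let $z_s(x)$ have coordinates $h\big(\lfloor x_i/h+s/(d+1)\rfloor-s/(d+1)\big)$. On the open set $\{\Psi_s>0\}$ this lattice point is locally constant, and its digits are computed exactly. Feed them to the given Boolean circuit, using $xy$ for AND and $1-x$ for NOT. From its output form the approximate first-order Taylor polynomial $w_s$ of $v$ at $z_s(x)$. On $\{\Psi_s>0\}$,
\[
|w_s-v|\le CdLh^2,\qquad|\nabla w_s-\nabla v|\le CdLh .
\]
Elsewhere in $\Omega$, both $\chi_s$ and $\nabla\chi_s$ vanish. Hence $w=\sum_s\chi_sw_s$ has the required accuracy.
\end{proof}

\begin{Theorem}\label{thm:app}
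Under (A1)--(A3) and \eqref{eq:standing}, there is a smooth function $U$ with
\[
\|U-u\|_\gamma\le C\epsilon,\qquad\|U\|_{W^{1,\infty}}\le\fm^C,
\]
which vanishes on $\partial\Omega$ in the Dirichlet case and has the following property. For every $\eta\in(0,1)$ and $\cW\ge(\fm/\eta)^C$, some $w\in\cN(\cW)$ satisfies $\|w-U\|_{W^{1,\infty}}\le\eta$. In particular, a tanh network of depth and width $\fm^C$ is within $C\epsilon$ of $u$ in $H^1(\Omega)$.
\end{Theorem}
\begin{proof}
\emph{Step 1: a Boolean circuit for $Du$.} By Markov's inequality and a Gaussian tail bound, the procedure of Theorem \ref{thm:mc} has a seed for which $\|\widehat H-Du\|_{L^2(\Omega)}\le4\epsilon$ and every Gaussian vector drawn has norm at most $\fm^C$. Fix this seed. The procedure becomes a straight-line program of length $\fm^C$. If points are represented in $\R^d$, all its intermediate values are bounded by $\fm^C$.

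Near its range of arguments, each operation is $\exp(\fm^C)$-Lipschitz and can be evaluated to $p$ digits by a Boolean circuit of size $(\fm p)^C$. For the matrix square root one uses the binomial series. Errors in the input and rounding errors are thus amplified by at most $\exp(\fm^C)$ in total. Running the program with $p_0=\lceil\fm^C\rceil$ digits gives a field $H$ on $\Omega$ with
\[
|H|\le\fm^C,\qquad\|H-Du\|_{L^2(\Omega)}\le5\epsilon .
\]
It is constant on the dyadic cubes of side $2^{-p_0}$ and is computed by a Boolean circuit of size $\fm^C$. Extend it symmetrically to $\T$, and adjust it on a null set so that it is constant on half-open cubes.

\emph{Step 2: a potential.} Let $U=\int_{t_0}^{t_K}P_{2t}D^*H\,dt$. This function is smooth and symmetric, so it vanishes on $\partial\Omega$ in the Dirichlet case. Since $DU=\tG H$, \eqref{eq:equiv} and Lemma \ref{lem:red} give
\[
\|U-u\|_\gamma\le C\big(\|H-Du\|_2+\|\tG Du-Du\|_2\big)\le C\epsilon .
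\]
Split $[t_0,t_K]$ into $qK$ intervals $[r^2,er^2]$, where $e^{-qK}\le r\le\sqrt K$. Write $U=\sum_rU_r$ accordingly. We have $P_{2t}D^*=(2t)^{-1/2}R_{2t}^*$. Differentiating the Gaussian density in \eqref{eq:gauss} shows that, for $j=0,1,2$, every entry of $r^{j-1}\nabla^jU_r(z)$ has the form
\begin{equation}\label{eq:Ur}
\E[W\cdot H(z+Y)],\qquad\E|W|^2\le K^C,
\end{equation}
with $(W,Y)$ independent of $z$. Hence $|\nabla^jU_r|\le\fm^Cr^{1-j}$, and $\|U\|_{W^{1,\infty}}\le\fm^C$.

\emph{Step 3: interpolation.} Let $\eta'=\eta\,\fm^{-C'}$ with $C'$ large. For each $r$, choose a power of two $h\in[\eta'r/2,\eta'r]$. We apply Lemma \ref{lem:interp} to $U_r$ with $L=\fm^C/r$. For this it suffices to compute \eqref{eq:Ur}, for $j=0,1$, within $\eta'^2$ at every lattice point $z$.

The logarithm of the number of lattice points is at most $(\fm/\eta)^C$. Truncate $W$ at the level $(\fm/\eta)^C$. By Hoeffding's inequality and a union bound, there is one sample of $(\fm/\eta)^C$ pairs $(W,Y)$ whose empirical mean is within $\eta'^2/2$ of \eqref{eq:Ur} at all these points. Rounding $Y$ down to a lattice that contains both $\frac h{d+1}\Z^d$ and $2^{-p_0}\Z^d$ does not change $H(z+Y)$. A Boolean circuit of size $(\fm/\eta)^C$ therefore computes the required values.

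Lemma \ref{lem:interp} now approximates $U_r$ in $W^{1,\infty}$ within $Cd^5\fm^C\eta'\le\eta/(2qK)$. Add the $qK$ smooth circuits and apply Lemma \ref{lem:tanh}.
\end{proof}

\section{Statistical Error}\label{sec:sta}
The weights produced by Lemma \ref{lem:tanh} may be very large. We therefore use the VC dimension, which does not depend on their size.

\begin{Theorem}\label{thm:sta}
Let (A1)--(A2) hold, and let $\cP$ be the class \eqref{eq:class} with $\cW\ge d$. Then
\[
\E\,\cE_{sta}\le C(1+\gamma)\cW^{10}n^{-1/2}.
\]
\end{Theorem}
\begin{proof}
We use two standard results. First, consider a class of $\{0,1\}$-valued functions with $p$ real parameters, computed by an algorithm with at most $T$ arithmetic operations, comparisons and exponentials. Its VC dimension is $\mathcal{O}(p^2T^2)$; see \cite{km} and \cite[Theorem 8.14]{ab}. Second, consider a class of functions bounded by $L$ whose subgraphs have VC dimension at most $v$. The expected supremum of the difference between their means and their empirical means is $\mathcal{O}(L\sqrt{v/n})$ \cite[Theorems 2.6.7 and 2.14.1]{vw}. The suprema here are measurable because $\cP$ is separable in $C^1(\overline\Omega)$.

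Regard the two summands of $\widehat\cL(w,v)$ as functions of the sample point and of the values of the data at that point. They depend on $p\le C\cW^3$ parameters. By the chain rule, they are computed with $T\le C\cW^4$ operations. Their subgraphs thus have VC dimension at most $C\cW^{14}$. For $w,v\in\cP$ the summands, including the factor $2d$, are bounded by $C(1+\gamma)\cW^3$. The result follows.
\end{proof}

\section{Convergence Rate for the Galerkin Method}\label{sec:rate}
We can now combine the estimates.

\begin{Theorem}\label{thm:main}
For every $\Lambda\ge1$ there are constants $C,C_1,\dots,C_4$ with the following property. Let $d\ge1$, $0<\epsilon\le1/16$ and $K\ge d/\epsilon$. Let $u$ be the weak solution of \eqref{eq:pde} on $(0,1)^d$ with a Neumann, Robin or homogeneous Dirichlet condition. Assume (A1)--(A3) with $\delta\le(\epsilon/d)^{C_1}$. In the Dirichlet case use the penalty $\gamma=K^{C_2\log\log(1/\epsilon)}$. Apply DGMW with the class \eqref{eq:class} and
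\[
\cW=\big\lceil K^{C_3\log\log(1/\epsilon)}\big\rceil,\qquad n\ge K^{C_4\log\log(1/\epsilon)} .
\]
Then
\[
\E\|\widehat u-u\|_{H^1(\Omega)}^2\le\epsilon^2+C\,\E\,\cE_{opt}.
\]
\end{Theorem}
\begin{proof}
Let $\epsilon_1=\epsilon^2/C'$, where $C'$ is a large constant. If $C_1$ is large, \eqref{eq:standing} holds for $\epsilon_1$ and a fixed power of $K$. Let $U$ be given by Theorem \ref{thm:app} for these parameters. Choose $\fm_1=K^{C\log\log(1/\epsilon)}$ so large that $\fm_1\ge d/\epsilon_1$ and $\|U\|_{W^{1,\infty}}\le\fm_1$. In the Dirichlet case take $\gamma=\fm_1^5$. In every case $\|U-u\|_\gamma\le C\epsilon_1$, since in the Dirichlet case $U-u$ has zero trace.

Take $\eta=\fm_1^{-5}$. For large $C_3$, Theorem \ref{thm:app} gives $w\in\cN(\cW)$ with $\|w\|_{W^{1,\infty}}\le\fm_1+1\le\cW$ and
\[
\|w-U\|_\gamma\le\eta\sqrt{2+2d\gamma}\le C\epsilon_1 .
\]
Thus $\|w\|_\gamma\le1+C\epsilon_1\le2$. Hence $w\in\cP$ and $\cE_{app}\le C\epsilon_1$.

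In the Dirichlet case, $\|u\|_{H^1(\Omega_\gamma)}\le C\epsilon_1+2\fm_1\sqrt{d/\gamma}\le C\epsilon_1$. Lemma \ref{lem:pen} then gives $\cE_{pen}\le C\epsilon_1$. For large $C_4$, Theorem \ref{thm:sta} gives $\E\,\cE_{sta}\le\epsilon_1$. The constants multiplying $\epsilon_1$ do not depend on $C'$, so Proposition \ref{prop:dec} completes the proof.
\end{proof}

\begin{Remark}
Suppose that (A1)--(A2) hold, that the data are networks with $N\ge16$ weights as in Remark \ref{rem:data}, and that $\cE_{opt}=0$. For $\epsilon\le1/(dN)$ we may take $K=\lceil\epsilon^{-C}\rceil$. Solving for $\epsilon$ in terms of $n$ gives
\[
\E\|\widehat u-u\|_{H^1(\Omega)}\le n^{-1/(C\log\log n)}\qquad\text{for all }n\ge(dN)^{C'\log\log(dN)},
\]
where $C$ and $C'$ depend only on $\Lambda$. The rate does not involve the dimension or any modulus of continuity.
\end{Remark}

\section{Optimality of the Sampling Exponent}\label{sec:lower}
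One might hope that a better Monte Carlo scheme would make Theorem \ref{thm:mc} polynomial. We show that this is impossible. The idea of hiding a bit recursively in a tree goes back to \cite{bv,zkh}, and we realize the trees by the classical hierarchical laminates \cite[Chapter 9]{milton}. The notation of this section is independent of Section \ref{sec:app}.

Consider a complete binary tree with values in $[1,2]$ at its leaves. Each level of edges is declared \emph{series} or \emph{parallel}. The value of a vertex is the harmonic mean of the values of its children if the edges to them are series, and their arithmetic mean otherwise. For a partial Boolean function $\mathsf g$, let $\mathsf R(\mathsf g)$ be the least number of input bits that a randomized algorithm must read to compute $\mathsf g$ with probability $2/3$ on every input in its domain.

\begin{Lemma}\label{lem:gadget}
For every $m\ge4$ there are a tree of depth $3m$ and a partial Boolean function $\mathsf g$ of the bits at its leaves, with $\mathsf R(\mathsf g)\ge m^{1/4}/4$, such that the following holds. Give the leaves with bits $0$ and $1$ the values $\sigma_0,\sigma_1\in[1,2]$. On the domain of $\mathsf g$, the value of the root depends only on $\sigma_0$, $\sigma_1$ and the value of $\mathsf g$. Its two possible values differ by at least $(\sigma_1-\sigma_0)^2/64$.
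\end{Lemma}
\begin{proof}
Let the levels $1,3,\dots,2m-1$ be series and all others parallel. Put $\eta=m^{-1/2}$. Inputs of type $\vartheta\in\{0,1\}$ are built as follows. On the levels $2i-\vartheta$, $1\le i\le m$, label each pair of sibling edges by $\eta$ and $-\eta$, in either order. The \emph{phase} $\Phi$ of a vertex is the sum of the labels above it. Below a vertex of depth $2m$, place ones on any $2^mp(\Phi)$ of its $2^m$ leaves. Here $p(\Phi)$ is $(1+\sin\Phi)/2$ rounded to a nearest multiple of $2^{-m}$.

For a fixed type, the value of a vertex of depth at most $2m$ depends only on its depth and phase. Unlabelled levels above depth $2m$ therefore have no effect. Let $\Phi$ be $\eta$ times a sum of $m$ independent signs, and let $Y=\sigma_0+(\sigma_1-\sigma_0)p(\Phi)$. The root has value $\E Y$ for type $0$ and $1/\E[1/Y]$ for type $1$. With an independent copy $Y'$,
\[
\E Y-\frac1{\E[1/Y]}\ge\E Y\,\E[1/Y]-1=\frac12\,\E\frac{(Y-Y')^2}{YY'}\ge\frac14\operatorname{Var}Y .
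\]
Since $\operatorname{Var}\sin\Phi=(1-\cos^m(2\eta))/2\ge(1-e^{-2})/2$, we have $\operatorname{Var}p(\Phi)\ge1/16$. This proves the gap. In particular no input has both types, and we let $\mathsf g$ be the type.

For each type, choose all orders and all placements of ones uniformly and independently. Consider a deterministic algorithm that reads $Q\le2^{m-1}$ distinct leaves. Merge the levels $2i-1$ and $2i$, so that the upper tree becomes $4$-ary. For both types, the increments of the phase below different vertices of this tree are independent, and each single increment is uniform on $\{\pm\eta\}$.

Reveal the increments only along the paths to the leaves that are read. On each new path, all new increments except possibly the first are independent uniform signs times $\eta$, given the past. Couple the two experiments by using the same signs for these. While the answers agree, at most $Q$ revealed increments differ, so corresponding phases differ by at most $2\eta Q$. Given the revealed increments and the past, the next answer is $1$ with probability $(2^mp(\Phi)-j_1)/(2^m-j)$. Here $j\le Q$ leaves have been read below the same vertex of depth $2m$, and $j_1$ of them were ones. These probabilities differ between the experiments by at most $2\eta Q+2^{1-m}$.

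The two transcripts can thus be coupled to agree except with probability $4\eta Q^2$. Success with probability $2/3$ on both types requires $4\eta Q^2\ge1/3$. By averaging over its seed, the same holds for a randomized algorithm.
\end{proof}

Now let $d=2$, and consider the Neumann problem with
\begin{equation}\label{eq:hard}
a=\operatorname{diag}(\sigma,1),\qquad b=0,\qquad c=1,\qquad f=\cos\pi x_1,\qquad g=0 .
\end{equation}
If $1\le\sigma\le2$, it satisfies (A1)--(A2) with $\Lambda=2$.

\begin{Lemma}\label{lem:lam}
Take a tree of depth $L$ whose root has value $\sigma^*$, and let $s=9L$. Put $i(j)=1$ if level $j$ is series and $i(j)=2$ otherwise, and let $y_j(x)=(-1)^{\lfloor2^{sj}x_{i(j)}\rfloor}$. Let $\sigma(x)$ be the value of the leaf $(y_1(x),\dots,y_L(x))$. Then the solution of \eqref{eq:hard} satisfies
\[
\|u-u_0\|_{L^2(\Omega)}\le C2^{-L},\qquad u_0(x)=\frac{\cos\pi x_1}{1+\pi^2\sigma^*}.
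\]
\end{Lemma}
\begin{proof}
Write $\sigma_v$ for the value of a vertex $v$. Define $E=1$ at the root. For a child $v'$ of $v$, put $E_{v'}=E_v$ across a parallel level and $E_{v'}=E_v\sigma_v/\sigma_{v'}$ across a series level. At every vertex, both $E$ and $\sigma E$ equal their averages over the two children. The first changes only across series levels, and the second only across parallel levels. Hence at the leaves
\[
E=1+\sum_{j\text{ series}}y_jh_j,\qquad\sigma E=\sigma^*+\sum_{j\text{ parallel}}y_jh_j,
\]
where $h_j$ depends only on $y_1,\dots,y_{j-1}$ and $|h_j|\le2^{L+1}$.

As a function of $x$, $h_j$ is constant on the dyadic squares of side $2^{-s(j-1)}$. Let $\widetilde h_j$ be its mollification at the length $2^{-sj+s/3}$. It differs from $h_j$ on a subset of $\Omega$ of measure at most $C2^{-2s/3}$, and $|\nabla\widetilde h_j|\le C2^{L+sj-s/3}$. Let $Y_j$ be the primitive of $y_j$ in $x_{i(j)}$ that vanishes at $0$ and $1$, so that $|Y_j|\le2^{-sj}$. Write $u_0'=\partial_1u_0$. The function $w_j=Y_j\widetilde h_ju_0'$ satisfies
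\[
\|w_j\|_{L^2}+\|\nabla w_j-y_jh_ju_0'\,\mathbf e_{i(j)}\|_{L^2}\le C2^{L-s/3}=C4^{-L}.
\]
Put $w=u_0+\sum_{\text{series}}w_j$ and $\psi=\sum_{\text{parallel}}w_j$. Up to errors $C2^{-L}$ in $L^2$, we have $w=u_0$, $\nabla w=Eu_0'\mathbf e_1$ and
\[
a\nabla w=\sigma^*u_0'\mathbf e_1+(\partial_2\psi,-\partial_1\psi).
\]
The function $\psi$ vanishes on $\partial\Omega$, so the last field is orthogonal to all gradients. Also $-\sigma^*u_0''+u_0=f$, and $u_0'=0$ at $x_1=0,1$. Therefore $|\cL(w,v)|\le C2^{-L}\|v\|_{H^1(\Omega)}$ for all $v$. By \eqref{eq:coer}, $\|w-u\|_{H^1(\Omega)}\le C2^{-L}$.
\end{proof}

\begin{Theorem}\label{thm:lower}
There are absolute constants $c_0,\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$ and $K\ge1/\epsilon$. Suppose that a randomized procedure, given $x\in(0,1)^2$, evaluates $\sigma$ at no more than $Q$ adaptively chosen points and returns $\widetilde u(x)$. Suppose that $\E\|\widetilde u-u\|_{L^2(\Omega)}^2\le\epsilon^2$ for the solution of \eqref{eq:hard}, for every $\sigma:\Omega\to\{1,2\}$ that is constant on the dyadic squares of side $2^{-K}$. Then
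\[
Q\ge K^{c_0\log\log(1/\epsilon)} .
\]
\end{Theorem}
\begin{proof}
Let $m=\lfloor K^{1/3}\rfloor$, and let $r$ be the largest integer with $64^{-2^r}\ge\sqrt\epsilon$. Then $r=\log_2\log(1/\epsilon)+\mathcal{O}(1)$. Stack $r$ generations of the tree of Lemma \ref{lem:gadget}, and give the leaves the values $1$ and $2$ according to their bits. The corresponding partial function is the $r$-fold composition $\mathsf g^{(r)}$. By induction, the value $\sigma^*$ of the root is determined by $\mathsf g^{(r)}$, and its two possible values differ by at least $64^{1-2^r}\ge\sqrt\epsilon$.

For partial Boolean functions one has $\mathsf R(\mathsf f\circ\mathsf g)\ge C^{-1}\mathsf R(\mathsf f)\sqrt{\mathsf R(\mathsf g)}$. This is \cite[Corollary 1]{glss}, combined with error reduction by majority vote. Hence, for small $\epsilon_0$,
\[
\mathsf R(\mathsf g^{(r)})\ge(m^{1/8}/C)^r\ge K^{c_0\log\log(1/\epsilon)} .
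\]

The stacked tree has depth $L=3mr$. For small $\epsilon_0$ we have $9L^2\le K$, so the coefficient of Lemma \ref{lem:lam} is admissible, and that lemma gives $\|u-u_0\|_{L^2(\Omega)}\le\epsilon$. One evaluation of $\sigma$ reads one leaf. Run the procedure at a uniform point $x$ of $\{x_1<1/3\}$. Then $\E|\widetilde u(x)-u_0(x)|^2\le12\epsilon^2$, while the two possible values of $u_0(x)$ differ by at least $\sqrt\epsilon/C$. Choosing the nearer one computes $\mathsf g^{(r)}$ with probability at least $2/3$. Thus $Q\ge\mathsf R(\mathsf g^{(r)})$.
\end{proof}

Together with Theorem \ref{thm:mc}, this shows that the number of point values required is $K^{\Theta(\log\log(1/\epsilon))}$. The upper bound keeps this form in every dimension $d\le\epsilon K$.

\section{Conclusions and Extensions}\label{sec:conc}
For uniformly coercive problems on the cube with bounded data, a short description of the data can replace regularity in the analysis of DGMW. Networks and samples of size $K^{\mathcal{O}(\log\log(1/\epsilon))}$ suffice for an $H^1$ error $\epsilon$, up to the optimization error, under each of the three boundary conditions.

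Three questions remain. We have not bounded $\cE_{opt}$ for any training algorithm. We use the cube to pass to a translation-invariant problem, and general domains need another argument. Finally, Theorem \ref{thm:lower} rules out polynomial schemes that treat the coefficient as a black box. It leaves open whether networks of polynomial size exist for every coefficient of small complexity.

\end{document}
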